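# A short proof of the Wang–Yuan subspace theorem for quasi-Newton trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the approximate Hessian in a Euclidean-norm trust region method starts from a positive multiple of the identity and is updated by the PSB formula or a Broyden family formula. Wang and Yuan showed that every exact solution of the trust region subproblem is then a linear combination of the gradients computed so far. We give a shorter, self-contained proof, which consists of one rearrangement of the Lagrange equation. It uses no orthogonal decomposition and no invariant subspaces, and the "hard case" needs no separate attention.

**Mathematics Subject Classification** 65K05 · 90C53

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A trust region method for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

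obtains its trial step at the iterate $x_k$ from the subproblem

$$\min_{s\in\mathbb R^n}\ \phi_k(s)\equiv g_k^Ts+\tfrac12 s^TB_ks\qquad \text{s.t.}\quad \|s\|\le\Delta_k. \tag{2}$$

Here $g_k=\nabla f(x_k)$, the matrix $B_k$ is symmetric, and the norm is Euclidean. General background is given by Conn, Gould and Toint [2]. We are concerned with the following iteration.

**Algorithm 1** (A Model Quasi-Newton Trust Region Iteration)

*Step 1.* Choose $x_1\in\mathbb R^n$ and $\sigma>0$. Put $B_1=\sigma I$ and $k=1$.

*Step 2.* Choose any $\Delta_k>0$, and let $s_k$ be any global solution of (2).

*Step 3.* Put $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

*Step 4.* Compute $B_{k+1}$ by one of the formulae (3)–(5). Increase $k$ by one and return to Step 2.

The formulae are PSB, the Broyden family, and its member SR1:

$$B_{k+1}=B_k+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{(r_k^Ts_k)\,s_ks_k^T}{(s_k^Ts_k)^2}, \tag{3}$$

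$$B_{k+1}=B_k-\frac{B_ks_k(B_ks_k)^T}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\theta_k(s_k^TB_ks_k)\,w_kw_k^T, \tag{4}$$

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k}, \tag{5}$$

where $r_k=y_k-B_ks_k$, $w_k=y_k/(s_k^Ty_k)-B_ks_k/(s_k^TB_ks_k)$ and $\theta_k\in\mathbb R$. We assume only that the denominators in the chosen formula are nonzero, so $B_k$ may be indefinite or singular. Since the radii are arbitrary, Algorithm 1 includes methods that reduce the radius and solve (2) again until the step is acceptable.

Wang and Yuan [11, Theorem 2.1] proved that $s_k$ always belongs to

$$\mathcal G_k=\operatorname{Span}\{g_1,\dots,g_k\},$$

so that (2) can be replaced by a problem with at most $k$ variables. The corresponding property of line search methods had been exploited by Siegel [9] and by Gill and Leonard [5]. Grapiglia, Yuan and Yuan [6] later developed a version for equality constrained problems, and Liu, Wen and Yuan [8] survey subspace methods in general.

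The obstacle identified in [11] is the hard case. There $B_k+\lambda_kI$ is singular, $\lambda_k$ being the Lagrange multiplier of (2), so the Lagrange equation does not determine the step. Wang and Yuan deal with this in two stages. First, they complete a basis of the subspace to an orthogonal matrix and split the subproblem into two blocks, under invariance assumptions on $B_k$. Second, they prove two invariance properties of $B_k$ together with $s_k\in\mathcal G_k$ by a joint induction, for part of which they refer to [9]. We know of no simpler published proof.

Our proof needs neither stage. We write $B_k$ as $\sigma I$ plus the sum of all previous corrections, and move that sum to the other side of the Lagrange equation. What is left in front of $s_k$ is the positive number $\sigma+\lambda_k$.

The ingredients are old. Summing the corrections is, as we recall it, the argument used for the line search BFGS method in the theses of Fenelon [3] and Leonard [7]; this attribution is from memory. The divisor $\sigma+\lambda_k$ also appears in explicit formulae for limited-memory trust region steps, such as those of Brust, Erway and Marcia [1], who treat the singular and hard cases separately by a spectral decomposition. Our contribution is the observation that the summation argument applies directly to every solution of (2), whether or not $B_k+\lambda_kI$ is invertible, and so proves the whole theorem.

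Section 2 contains the proof. In Sect. 3 we derive some consequences for implementations, none of which is used in Sect. 2.

## 2 Subspace properties of the trial step

All we need to know about a solution of (2) is the ordinary Lagrange multiplier rule. This is the elementary first-order part of the optimality conditions of Gay [4] and Sorensen [10]. We prove it so that the argument depends on no outside result.

**Lemma 2.1** *If $B_k$ is symmetric, $\Delta_k>0$ and $s_k$ solves (2), then there is a number $\lambda_k\ge0$ such that*

$$B_ks_k=-g_k-\lambda_ks_k. \tag{6}$$

*Proof* Let $d=\nabla\phi_k(s_k)=g_k+B_ks_k$ and $\lambda_k=\|d\|/\Delta_k$. If $d=0$, then (6) holds. Otherwise $v=-d/\lambda_k$ has norm $\Delta_k$, so the segment from $s_k$ to $v$ is feasible. Minimality of $s_k$ gives $d^T(v-s_k)\ge0$, that is, $v^T(v-s_k)\le0$. Hence

$$\|v-s_k\|^2=2v^T(v-s_k)+\|s_k\|^2-\Delta_k^2\le0 .$$

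Thus $s_k=v$, which is (6). □

Let the columns of $Z_k\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathcal G_k$. The reduced subproblem is

$$\min_{z\in\mathbb R^m}\ \bar g_k^Tz+\tfrac12z^T\bar B_kz\qquad\text{s.t.}\quad\|z\|\le\Delta_k, \tag{7}$$

where $\bar g_k=Z_k^Tg_k$ and $\bar B_k=Z_k^TB_kZ_k$. In the trivial case $m=0$, we read $Z_kz$ as the zero vector.

**Theorem 2.1** (Wang and Yuan) *In Algorithm 1, where $B_1=\sigma I$ with $\sigma>0$ and each update is one of (3)–(5), we have $s_k\in\mathcal G_k$ for every $k$. Moreover, the solutions of (2) are exactly the vectors $Z_kz$ for which $z$ solves (7).*

*Proof* By inspection of (3)–(5), each column of $B_{j+1}-B_j$ is a linear combination of $s_j$, $y_j$ and $B_js_j$. Since $y_j=g_{j+1}-g_j$, Eq. (6) gives

$$\operatorname{Range}(B_{j+1}-B_j)\subseteq\operatorname{Span}\{s_j,\,g_j,\,g_{j+1}\}. \tag{8}$$

Substituting $B_k=\sigma I+\sum_{j<k}(B_{j+1}-B_j)$ into (6), we obtain

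$$(\sigma+\lambda_k)\,s_k=-g_k-\sum_{j<k}(B_{j+1}-B_j)\,s_k. \tag{9}$$

Assume inductively that $s_j\in\mathcal G_j$ for all $j<k$, which is vacuous when $k=1$. By (8), the right-hand side of (9) lies in $\mathcal G_k$. As $\sigma+\lambda_k>0$, it follows that $s_k\in\mathcal G_k$.

Step 2 may select any solution of (2), so all solutions lie in $\mathcal G_k$. At least one exists, by compactness. Adding the constraint $s\in\mathcal G_k$ to (2) therefore leaves the solution set unchanged, and the substitution $s=Z_kz$ turns the resulting problem into (7). □

The induction hypothesis here is just the assertion $s_j\in\mathcal G_j$, and no auxiliary statement about the matrices is carried along. The hard case plays no role because we divide by the scalar $\sigma+\lambda_k$ and never invert $B_k+\lambda_kI$.

## 3 Consequences for the algorithm

A subspace implementation stores $Z_k$ and $\bar B_k$ in place of $B_k$. The structure of $B_k$ that permits this is established in [11, Lemma 2.3] on the way to the theorem. Here it follows from the theorem.

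**Corollary 3.1** *Under the assumptions of Theorem 2.1,*

$$B_k=\sigma I+Z_k(\bar B_k-\sigma I_m)Z_k^T. \tag{10}$$

*In particular, $B_k$ maps $\mathcal G_k$ into itself, $B_ku=\sigma u$ for all $u\perp\mathcal G_k$, and every eigenvector of $B_k$ with eigenvalue different from $\sigma$ lies in $\mathcal G_k$.*

*Proof* Put $E=B_k-\sigma I$ and $P=Z_kZ_k^T$. By (8) and Theorem 2.1, the range of $E$ is contained in $\mathcal G_k$, so $E=PE$. Transposition gives $E=EP$. Hence $E=PEP$, which is (10), and the next two claims follow at once. Finally, if $B_kq=\nu q$ with $\nu\ne\sigma$, then $q=Eq/(\nu-\sigma)\in\mathcal G_k$. □

In the hard case, a solution of (2) may have a component along an eigenvector of $B_k$ with eigenvalue $-\lambda_k$. Since $-\lambda_k\le0<\sigma$, every such eigenvector is already in $\mathcal G_k$.

A practical code may also reject a step, skip an update, update after a rejected step, or determine the multiplier only approximately. The same argument covers these variants.

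**Proposition 3.1** *Let $B_1=\sigma I$ with $\sigma>0$. Suppose that, for every $k$,*

*(a) $x_{k+1}$ is either $x_k$ or $x_k+s_k$;*

*(b) $(B_k+\lambda_kI)s_k=-\alpha_kg_k$ for some $\lambda_k\ge0$ and $\alpha_k\in\mathbb R$;*

*(c) each column of $B_{k+1}-B_k$ is a linear combination of $s_k$, $B_ks_k$ and $y_k=\nabla f(x_k+s_k)-g_k$.*

*Let $\mathcal H_k$ be spanned by $g_1,\dots,g_k$ and those $y_j$, $j<k$, for which $B_{j+1}\ne B_j$. Then $s_k\in\mathcal H_k$ for every $k$. If the matrix is changed only when $x_{j+1}=x_j+s_j$, then $\mathcal H_k=\mathcal G_k$.*

*Proof* The spaces $\mathcal H_k$ are nested. Assume that $s_j\in\mathcal H_j$ for all $j<k$. For these $j$, condition (b) gives $B_js_j\in\mathcal H_k$, and then (c) gives $\operatorname{Range}(B_{j+1}-B_j)\subseteq\mathcal H_k$. By (b), Eq. (9) holds with $\alpha_kg_k$ in place of $g_k$, so $s_k\in\mathcal H_k$. For the last claim, note that $y_j=g_{j+1}-g_j$ whenever $x_{j+1}=x_j+s_j$. □

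Taking $\lambda_k=0$, with $\alpha_k$ the step length, recovers the line search property used in [5, 9].

## 4 Conclusions

For PSB and Broyden family updates started from $\sigma I$ with $\sigma>0$, the subspace theorem of Wang and Yuan follows from the Lagrange equation written in the form (9). The argument treats all these updates at once and covers every solution of the subproblem, with no assumption that $B_k$ is definite or nonsingular. It concerns the exact subspace property only. The variants in [11] that discard gradients or reinitialize $\sigma$, and the convergence analysis given there, are outside its scope.

## References

1. Brust, J., Erway, J.B., Marcia, R.F.: On solving L-SR1 trust-region subproblems. Comput. Optim. Appl. **66**, 245–266 (2017). arXiv:1506.07222
2. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
3. Fenelon, M.C.: Preconditioned conjugate-gradient-type methods for large-scale unconstrained optimization. Ph.D. thesis, Stanford University (1981)
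4. Gay, D.M.: Computing optimal locally constrained steps. SIAM J. Sci. Stat. Comput. **2**, 186–197 (1981)
5. Gill, P.E., Leonard, M.W.: Reduced-Hessian quasi-Newton methods for unconstrained optimization. SIAM J. Optim. **12**, 209–237 (2001)
6. Grapiglia, G.N., Yuan, J., Yuan, Y.: A subspace version of the Powell–Yuan trust-region algorithm for equality constrained optimization. J. Oper. Res. Soc. China **1**, 425–451 (2013)
7. Leonard, M.W.: Reduced Hessian quasi-Newton methods for optimization. Ph.D. thesis, University of California, San Diego (1995)
8. Liu, X., Wen, Z., Yuan, Y.: Subspace methods for nonlinear optimization. CSIAM Trans. Appl. Math. **2**, 585–651 (2021)
9. Siegel, D.: Implementing and modifying Broyden class updates for large scale optimization. Report DAMTP 1992/NA12, University of Cambridge (1992)
10. Sorensen, D.C.: Newton's method with a model trust region modification. SIAM J. Numer. Anal. **19**, 409–426 (1982)
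11. Wang, Z.-H., Yuan, Y.-X.: A subspace implementation of quasi-Newton trust region methods for unconstrained optimization. Numer. Math. **104**, 241–269 (2006)
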